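# Proximal point algorithms for convex minimization over common fixed points in CAT(0) spaces with a sharp step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point algorithm with SP-iteration of Pakkaranang, Kumam and Cho in complete CAT(0) spaces. The mappings are finitely many, asymptotically quasi-nonexpansive with summable constants, uniformly Lipschitz and demiclosed. The known convergence theorem requires a common fixed point that minimizes the convex objective $f$ on the whole domain. We require only that $f$ attain a finite minimum on the common fixed point set $F$. Every such problem has a concave gap modulus $\sigma$, and we prove that the algorithm Δ-converges to a minimizer of $f$ over $F$ when its step sizes satisfy
$$\sum_n\lambda_n=\infty,\qquad \sum_n\sup_{t\ge0}\{\lambda_n\sigma(t)-t^2\}<\infty .$$
Such steps always exist. Convergence of the whole sequence uses a density condition, which holds if $f$ is finite on $F$ or has closed domain. Without it, an explicit selection of the iterates converges. For every $\sigma$, the step size condition is also necessary for convergence on the class of all problems with modulus $\sigma$, already for nonexpansive retractions in the plane. Strong convergence is obtained under semi-compactness, well-posedness or uniform convexity.

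**Keywords** Proximal point algorithm · Constrained convex minimization · Common fixed point · Asymptotically quasi-nonexpansive mapping · CAT(0) spaces

**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 65K10 · 90C25

## 1 Introduction

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2]. Bačák [3] carried it over to a complete CAT(0) space $(X,d)$. For a proper convex lower semi-continuous function $f$, put
$$J_\lambda x=\arg\min_{y\in X}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big].$$
He showed that $x_{n+1}=J_{\lambda_n}x_n$ Δ-converges to a minimizer of $f$, provided that one exists and $\sum\lambda_n=\infty$.

Let $C\subset X$ be nonempty, closed and convex, and let $F(T)$ denote the fixed point set of $T:C\to C$. The mapping $T$ is called:

1. *asymptotically nonexpansive* if $d(T^nx,T^ny)\le(1+\nu_n)d(x,y)$ for all $x,y\in C$ and $n\ge1$, where $0\le\nu_n\to0$;
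2. *asymptotically quasi-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds for $x\in C$ and $y\in F(T)$;
3. *uniformly $L$-Lipschitz* if every $T^n$ is $L$-Lipschitz;
4. *demiclosed* if $Tx=x$ whenever $\{u_n\}\subset C$ Δ-converges to $x$ and $d(u_n,Tu_n)\to0$.

The PPA was combined with fixed point iterations by Cholamjiak et al. [4] for nonexpansive mappings and by Chang et al. [5] for asymptotically nonexpansive mappings. In 2018, Pakkaranang et al. [6] combined it with the SP-iteration of [7]. Written for $m$ mappings instead of three, their process is: $x_1\in C$ and
$$\begin{cases}z_n=y_{n,0}=J_{\lambda_n}x_n,\\ y_{n,i}=(1-\alpha_{n,i})y_{n,i-1}\oplus\alpha_{n,i}T_i^ny_{n,i-1},\quad i=1,\dots,m,\\ x_{n+1}=y_{n,m},\end{cases}\tag{1.1}$$
where $0<a\le\alpha_{n,i}\le b<1$. Put $F=\bigcap_iF(T_i)$. Their main result [6, Theorems 3.1 and 3.2] gives Δ-convergence for asymptotically quasi-nonexpansive mappings when $\sum\nu_n<\infty$, $\inf\lambda_n>0$ and
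$$F\cap\arg\min_Cf\ne\emptyset.\tag{1.2}$$
Its proof also uses properties 3 and 4; see Remark 3.5. Related schemes for total asymptotically nonexpansive mappings [8] likewise seek a point of the intersection (1.2).

Assumption (1.2) is restrictive. In the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in F,\tag{1.3}$$
it says that the constraint has no effect on the optimal value.

In Hilbert spaces, problems of the form (1.3) have been treated without (1.2), for instance by Yamada and Ogura [9] and Iiduka [10]. The work closest to ours concerns constraints given by the minimizers of a convex function or the zeros of a monotone operator. Cabot [11], Attouch and Czarnecki [12] and Attouch et al. [13] introduced sufficient summability conditions that link the parameters to the growth of a penalty, and our condition is modelled on theirs. Weak convergence of discrete schemes is proved in [14] under inf-compactness or a restriction on the increments of the penalty parameters, and in [15] for power-law parameters; see also [16].

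In CAT(0) spaces, Pischke [17] recently proved Δ-convergence of the splitting PPA for a sum of convex functions, assuming a Lipschitz-type condition and square summable, non-summable steps. His proof for cyclic order uses a lemma of Alber et al. [18], which requires the function values to increase by at most $O(\lambda_n)$ in one step. No such bound is available for (1.1).

In this paper, we remove (1.2) without changing the algorithm, and we determine exactly which step sizes then work. The mappings are those needed in the proof of [6], and (1.3) is only assumed to be solvable.

- Every problem has a *gap modulus* $\sigma$, which bounds how far $f$ can fall below the optimal value at an approximate fixed point. Some steps always satisfy
$$\sum_{n}\lambda_n=\infty,\qquad\sum_n\Phi_\sigma(\lambda_n)<\infty,\qquad\text{where }\ \Phi_\sigma(\lambda)=\sup_{t\ge0}\{\lambda\sigma(t)-t^2\}.\tag{S}$$
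- Under (S) and the density condition (Q) of Section 2, the whole sequence Δ-converges to a solution of (1.3). Without (Q), an explicit selection of the iterates does so (Theorem 3.2). We assume no compactness, no boundedness of the iterates, no continuity or strong convexity of $f$, and no monotonicity of the steps. The theorem of [6] is the case $\sigma=0$, $\inf\lambda_n>0$, in which (Q) is not needed.
- For every $\sigma$ and every positive sequence that violates (S), the algorithm fails on a planar problem with gap modulus $\sigma$ (Theorem 4.1).
- For Lipschitz objectives and a Hölder error bound of exponent $\theta\in(0,1]$, condition (S) becomes $\{\lambda_n\}\in\ell^{2/(2-\theta)}\setminus\ell^1$. If $m\ge2$ and the steps are nonincreasing, this is necessary even for the class of linear objectives (Theorem 4.3).

## 2 Preliminaries

Throughout, $X$ is a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. Then
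$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$
A bounded sequence $\{u_n\}$ *Δ-converges* to $u$ if
$$\limsup_jd(u_{n_j},u)<\limsup_jd(u_{n_j},y)$$
for every subsequence and every $y\ne u$. In Hilbert spaces this is weak convergence. The Δ-limits of subsequences are called *Δ-cluster points*.

**Lemma 2.1** [19, Chapter 3] *Every bounded sequence has a Δ-convergent subsequence. A closed convex set contains the Δ-limits of its sequences. If $f$ is convex and lower semi-continuous and $\{u_n\}$ Δ-converges to $u$, then $f(u)\le\liminf f(u_n)$.*

**Lemma 2.2** [19, 20] *If $f$ is proper, convex and lower semi-continuous, then $J_\lambda$ is well defined and nonexpansive, and*
$$d^2(J_\lambda x,y)+d^2(x,J_\lambda x)\le d^2(x,y)+2\lambda\big(f(y)-f(J_\lambda x)\big)\qquad(x,y\in X).\tag{2.2}$$

The next lemma is the usual form of Opial's argument.

**Lemma 2.3** *Let $\{u_n\}$ be bounded, and suppose that $\lim d(u_n,p)$ exists for each of its Δ-cluster points $p$. Then $\{u_n\}$ Δ-converges.*

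*Proof* Denote the limit by $R(p)$. Two distinct Δ-cluster points would give $R(p)<R(p')<R(p)$, so there is exactly one, say $p$. Every subsequence has a further subsequence that Δ-converges to $p$. Hence $\limsup_jd(u_{n_j},y)>R(p)$ for all $y\ne p$. □

By a *problem* we mean data satisfying the following assumptions.

**(A1)** $C\subset X$ is nonempty, closed and convex, and $f:C\to(-\infty,\infty]$ is proper, convex and lower semi-continuous. We put $f=\infty$ outside $C$, so that $J_\lambda$ takes values in $C$.

**(A2)** $T_1,\dots,T_m:C\to C$ are uniformly $L$-Lipschitz, demiclosed, and asymptotically quasi-nonexpansive with $\sum\nu_n<\infty$.

**(A3)** $F\cap\operatorname{dom}f\ne\emptyset$ and $\Omega:=\arg\min_Ff\ne\emptyset$. We write $f^*=\min_Ff$.

Asymptotically nonexpansive mappings are uniformly Lipschitz, and they are demiclosed by [21]. So they satisfy (A2) if they have fixed points and $\sum\nu_n<\infty$.

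The density condition mentioned above is
$$F\cap\overline{\operatorname{dom}f}\subset\overline{F\cap\operatorname{dom}f}.\tag{Q}$$
It holds if $f$ is finite on $F$ or if $\operatorname{dom}f$ is closed. It is assumed only where stated.

Fix $o\in C$ and put
$$r(x)=\max_id(x,T_ix),\qquad w(x)=1+d(x,o).$$

**Definition 2.4** A *modulus* is a continuous, nondecreasing, concave function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. It is a *gap modulus* of a problem if, for some $K>0$,
$$f^*-f(x)\le K\,w(x)^2\,\sigma\Big(\frac{r(x)}{w(x)}\Big)\qquad(x\in C).\tag{2.3}$$

Concavity gives $\sigma(t)\le c\,\sigma(t/c)$ for $c\ge1$. It follows that the definition does not depend on $o$, and that (2.3) is implied by the simpler inequality
$$f^*-f(x)\le K\sigma(r(x))\qquad(x\in C).\tag{2.4}$$
On a bounded set $C$ the two are equivalent up to the value of $K$. Assumption (1.2) says precisely that $\sigma=0$ is a gap modulus.

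**Lemma 2.5** *Every problem has a gap modulus. For every modulus $\sigma$, some nonincreasing positive sequence satisfies* (S).

*Proof* Fix $p\in\Omega$. By lower semi-continuity, $f\ge f^*-1$ on a closed ball of some radius $\delta>0$ about $p$. Convexity along geodesics from $p$ gives
$$f^*-f(x)\le1+d(x,p)/\delta\le Aw(x)\qquad(x\in C)$$
for a constant $A$. Hence the nondecreasing function
$$\sigma_0(t)=\sup\Big\{\frac{(f^*-f(x))_+}{w(x)^2}:x\in C,\ r(x)\le t\,w(x)\Big\}\tag{2.5}$$
is bounded by $A$.

We claim that $\sigma_0(t)\to0$ as $t\downarrow0$. Otherwise there are $\eta>0$ and $u_k\in C$ with $r(u_k)/w(u_k)\to0$ and $f^*-f(u_k)\ge\eta w(u_k)^2$. Then $w(u_k)\le A/\eta$, so $\{u_k\}$ is bounded and $r(u_k)\to0$. Any Δ-cluster point $u$ lies in $F$ by demiclosedness and satisfies $f(u)\le f^*-\eta$ by Lemma 2.1. This is impossible.

Let $\sigma$ be the infimum of all functions $t\mapsto Mt+\beta$, with $M,\beta\ge0$, that majorize $\sigma_0$. It is finite, concave and nondecreasing. Since $\sigma_0$ is bounded and tends to $0$ at $0$, every $\beta>0$ occurs with some $M$. Thus $\sigma(0+)=\sigma(0)=0$. So $\sigma$ is a modulus, and (2.3) holds with $K=1$.

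Now let $\sigma$ be any modulus. For each $\beta>0$ there is $M$ with $\sigma(t)\le Mt+\beta$ for all $t$. Therefore $0\le\Phi_\sigma(\lambda)\le\lambda\beta+\lambda^2M^2/4$, and so $\Phi_\sigma(\lambda)=o(\lambda)$ as $\lambda\downarrow0$. Choose positive integers $j_1<j_2<\cdots$ with $j_k\Phi_\sigma(1/j_k)\le2^{-k}$. The sequence that lists each value $1/j_k$ exactly $j_k$ times satisfies (S). □

**Lemma 2.6** *If* (2.3) *holds, then for all $x\in C$, $\lambda>0$ and $c\ge1$,*
$$\lambda(f^*-f(x))_+\le\frac Kc\,r(x)^2+Kc\,w(x)^2\Phi_\sigma(\lambda).$$

*Proof* We have $\lambda\sigma(t)\le c\lambda\sigma(t/c)\le t^2/c+c\,\Phi_\sigma(\lambda)$. Take $t=r(x)/w(x)$ and multiply by $Kw(x)^2$. □

For Section 4 we need a standard consequence of Baire's theorem. Let $\Sigma=\{-1,1\}^{\mathbb N}$ carry the product topology.

**Lemma 2.7** *Let $u_n:\Sigma\to\mathbb R$ be continuous. Suppose that $u_n(\varepsilon)\to e$ whenever $\varepsilon$ is eventually equal to $e\in\{-1,1\}$. Then $\{u_n(\varepsilon)\}$ diverges for some $\varepsilon$.*

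*Proof* For each $k$ and each sign, the set $\{\varepsilon:\pm u_n(\varepsilon)>1/2\text{ for some }n\ge k\}$ is open and dense. These countably many sets have a common point. □

## 3 Convergence theorems

### 3.1 Δ-convergence theorems

Without (1.2), a proximal step may move away from the solutions, because $f(z_n)$ may be smaller than $f^*$. The first theorem shows that the preceding fixed point steps compensate for this, up to a summable error.

**Theorem 3.1** *Assume* (A1)–(A3). *Let $\sigma$ be a gap modulus, and let $\lambda_n>0$ satisfy $\sum\Phi_\sigma(\lambda_n)<\infty$. Let $\{x_n\}$ and $\{z_n\}$ be generated by* (1.1), *with $0<a\le\alpha_{n,i}\le b<1$. Then:*

(1) *for each $p\in\Omega$, the limits of $d(x_n,p)$ and $d(z_n,p)$ exist and are equal;*

(2) *the series $\sum d^2(x_n,z_n)$, $\sum d^2(z_n,z_{n+1})$, $\sum r(z_n)^2$, $\sum r(x_n)^2$ and $\sum\lambda_n|f(z_n)-f^*|$ converge;*

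(3) *there is a sequence $\rho_k\to0$ such that, for all $q\in F\cap\operatorname{dom}f$ and $n\ge k\ge2$,*
$$d^2(z_n,q)\le d^2(z_k,q)+2(f(q)-f^*)\sum_{j=k+1}^n\lambda_j+w(q)^4\rho_k.\tag{3.1}$$

*Proof* Put $\kappa=a(1-b)$ and $\mu_n=(1+\nu_n)^{2m}$, so that $\sum(\mu_n-1)<\infty$. Put also
$$\delta_{n,i}=d(y_{n,i-1},T_i^ny_{n,i-1}),\qquad E_n=\sum_{i=1}^m\delta_{n-1,i}^2+d^2(x_n,z_n)\quad(n\ge2).$$
Let $q\in F\cap\operatorname{dom}f$. By (2.1),
$$d^2(y_{n,i},q)\le(1+\nu_n)^2d^2(y_{n,i-1},q)-\kappa\delta_{n,i}^2 .$$
Apply this for $i=1,\dots,m$ in iteration $n-1$, and then apply (2.2) in iteration $n$. We obtain
$$d^2(z_n,q)+\kappa E_n\le\mu_{n-1}d^2(z_{n-1},q)+2\lambda_n(f(q)-f(z_n)).\tag{3.2}$$

Next, we bound $r(z_n)$ for $n\ge3$ by comparing two consecutive powers, as in Schu [22]. Let $\ell_n$ be the sum of the $2m+2$ distances whose squares make up $E_{n-1}+E_n$. Since $d(y_{k,i},y_{k,i-1})\le\delta_{k,i}$, we have $d(z_n,y_{k,i-1})\le\ell_n$ for $k\in\{n-2,n-1\}$. For these $k$,
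$$d(z_n,T_i^kz_n)\le(1+L)d(z_n,y_{k,i-1})+\delta_{k,i}\le(2+L)\ell_n .$$
Therefore
$$d(z_n,T_iz_n)\le d(z_n,T_i^{n-1}z_n)+L\,d(T_i^{n-2}z_n,z_n)\le(1+L)(2+L)\ell_n .$$
With $B=(2m+2)(1+L)^2(2+L)^2$, the Cauchy–Schwarz inequality gives
$$r(z_n)^2\le B(E_{n-1}+E_n).\tag{3.3}$$

Define
$$V_n(q)=1+d^2(z_n,q)+\frac\kappa3E_n .$$
Then $w(z_n)^2\le2w(q)^2V_n(q)$. Choose $c\ge1$ with $4KB/c\le\kappa/3$, and put $K_1=8Kc$. By Lemma 2.6 and (3.3),
$$4\lambda_n(f^*-f(z_n))_+\le\frac\kappa3(E_{n-1}+E_n)+K_1w(q)^2\Phi_\sigma(\lambda_n)V_n(q).$$
Moreover,
$$f(q)-f(z_n)=(f(q)-f^*)-|f(z_n)-f^*|+2(f^*-f(z_n))_+ .$$
Inserting these two relations in (3.2), we get, for $n\ge3$,
$$\begin{aligned}V_n(q)+\frac\kappa3E_n+2\lambda_n|f(z_n)-f^*|\le{}&\mu_{n-1}V_{n-1}(q)+2\lambda_n(f(q)-f^*)\\&+K_1w(q)^2\Phi_\sigma(\lambda_n)V_n(q).\end{aligned}\tag{3.4}$$

Take $q=p\in\Omega$. For all large $n$,
$$V_n(p)\le\frac{\mu_{n-1}}{1-K_1w(p)^2\Phi_\sigma(\lambda_n)}\,V_{n-1}(p),$$
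and the product of these factors converges. Hence $\{z_n\}$ and $\{E_n\}$ are bounded. Consequently $V_n(q)\le K_2w(q)^2$, with $K_2$ independent of $n$ and $q$.

The numbers $\xi_n=K_2\big(\mu_{n-1}-1+K_1\Phi_\sigma(\lambda_n)\big)$ are summable, and (3.4) yields
$$V_n(q)+\frac\kappa3E_n+2\lambda_n|f(z_n)-f^*|\le V_{n-1}(q)+2\lambda_n(f(q)-f^*)+w(q)^4\xi_n.\tag{3.5}$$
For $q=p\in\Omega$, this shows that $V_n(p)$ converges, that $\sum E_n<\infty$, and that $\sum\lambda_n|f(z_n)-f^*|<\infty$. Statement (1) follows.

Statement (2) follows from (3.3) and the inequalities
$$d^2(z_{n-1},z_n)\le(m+1)E_n,\qquad r(x_n)\le r(z_n)+(1+L)d(x_n,z_n).$$
Finally, summing (3.5) from $k+1$ to $n$ gives (3.1) with $\rho_k=\frac\kappa3E_k+\sum_{j>k}\xi_j$. □

Put $\Lambda_n=\lambda_1+\dots+\lambda_n$. Let $k(n)$ be an index that minimizes $f(z_k)$ over
$$I_n=\{k\le n:\Lambda_k\ge\Lambda_n/2\}.$$

**Theorem 3.2** *Assume* (A1)–(A3), *let $\sigma$ be a gap modulus, and let $\lambda_n>0$ satisfy* (S). *Let $\{x_n\}$ be generated by* (1.1), *with $0<a\le\alpha_{n,i}\le b<1$. Then there is $\bar x\in\arg\min_Ff$ with the following properties.*

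(1) *There is $N\subset\mathbb N$ with $\sum_{n\in N}\lambda_n<\infty$ such that $\{x_n\}_{n\notin N}$ Δ-converges to $\bar x$.*

(2) *The sequence $\{z_{k(n)}\}$ Δ-converges to $\bar x$, and $f(z_{k(n)})\to f^*$. Moreover, $f(z_{k(n)})\le f^*+o(1/\Lambda_n)$.*

(3) *If* (Q) *holds, or if $\inf\lambda_n>0$, then the whole sequence $\{x_n\}$ Δ-converges to $\bar x$.*

*Proof* By Theorem 3.1(2), there are positive numbers $\eta_n\to0$ with $\sum\lambda_n|f(z_n)-f^*|/\eta_n<\infty$. Put
$$G=\{n:|f(z_n)-f^*|\le\eta_n\}\cup\{k(n):n\in\mathbb N\},\qquad N=\mathbb N\setminus G .$$
Then $\sum_{n\in N}\lambda_n<\infty$, so $G$ is infinite. Since $\sum_{k\in I_n}\lambda_k\ge\Lambda_n/2$ and $\min I_n\to\infty$, we have
$$f(z_{k(n)})-f^*\le\frac2{\Lambda_n}\sum_{k\ge\min I_n}\lambda_k|f(z_k)-f^*|=o(1/\Lambda_n).$$
Thus $\limsup_{n\in G}f(z_n)\le f^*$.

As $r(z_n)\to0$, demiclosedness and Lemma 2.1 show that every Δ-cluster point of $\{z_n\}_{n\in G}$ lies in $\Omega$. By Theorem 3.1(1) and Lemma 2.3, $\{z_n\}_{n\in G}$ Δ-converges to some $\bar x\in\Omega$. Lemma 2.1 then gives $\lim_{n\in G}f(z_n)=f^*$. Since $d(x_n,z_n)\to0$ and $k(n)\to\infty$, this proves (1) and (2).

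We turn to (3). If $\inf\lambda_n>0$, then $N$ is finite and there is nothing more to prove. Assume (Q), and let a subsequence $\{z_{k_j}\}$ Δ-converge to $q$. Then $q\in F$ by demiclosedness. Also $q\in\overline{\operatorname{dom}f}$, since this closed convex set contains every $z_n$. We shall show that $q=\bar x$.

Let $n_j$ be the least element of $G$ with $n_j\ge k_j$. After thinning, we may assume that $\{n_j\}$ is strictly increasing. Every index $l$ with $k_j\le l<n_j$ lies in $N$, and so
$$\sum_{k_j\le l<n_j}\lambda_l\to0 .$$
Let $q'\in F\cap\operatorname{dom}f$. Whenever $n_j>k_j$, apply (3.1) to $q'$ with $k=k_j$ and $n=n_j-1$. Since $d(z_{n_j-1},z_{n_j})\to0$, we obtain
$$\limsup_jd(z_{n_j},q')\le\limsup_jd(z_{k_j},q').\tag{3.6}$$
Both sides are 1-Lipschitz functions of $q'$. By (Q), inequality (3.6) therefore holds for $q'=q$ as well. Because $\{z_{k_j}\}$ Δ-converges to $q$ and $d(z_n,\bar x)$ converges,
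$$\limsup_jd(z_{n_j},q)\le\limsup_jd(z_{k_j},q)\le\lim_jd(z_{k_j},\bar x)=\lim_jd(z_{n_j},\bar x).$$
But $\{z_{n_j}\}$ Δ-converges to $\bar x$, so $q=\bar x$. By Lemma 2.3, $\{z_n\}$ Δ-converges to $\bar x$, and hence so does $\{x_n\}$. □

**Corollary 3.3** *Assume* (A1), (A2) *and* (1.2). *If $\inf\lambda_n>0$, or if* (Q) *holds and $\sum\lambda_n=\infty$, then $\{x_n\}$ Δ-converges to a point of $F\cap\arg\min_Cf$.*

*Proof* Take $\sigma=0$, for which $\Phi_\sigma=0$. □

**Corollary 3.4** *Assume* (A1)–(A3). *Suppose that $f$ is Lipschitz on $C$ and that, for some $\theta\in(0,1]$ and $K>0$,*
$$d(x,F)\le K\,r(x)^\theta\qquad(x\in C).\tag{3.7}$$
*If $\sum\lambda_n=\infty$ and $\sum\lambda_n^{2/(2-\theta)}<\infty$, then $\{x_n\}$ Δ-converges to a minimizer of $f$ over $F$. In particular, it converges weakly when $X$ is a Hilbert space.*

*Proof* Condition (Q) holds because $f$ is finite on $C$. Since $f^*-f(x)\le\operatorname{Lip}(f)\,d(x,F)$, inequality (2.4) holds with $\sigma(t)=t^\theta$. Rescaling $t$ gives $\Phi_\sigma(\lambda)=\Phi_\sigma(1)\lambda^{2/(2-\theta)}$. Apply Theorem 3.2. □

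*Remark 3.5* The first case of Corollary 3.3, with $m=3$, is the main theorem of [6]. Setting $f=\infty$ outside $C$ does not alter the process of [6] whenever that process is defined, that is, whenever $z_n\in C$.

Uniform Lipschitz continuity and demiclosedness are not listed in the statement in [6]. They are used in its formulas (3.22) and (3.30) and through its Lemma 2.3, and they cannot both be omitted. For example, take $C=[0,2]$ and $f=0$, and let every $T_i$ send $x$ to $(x+1)/2$ if $x>1$ and to $0$ otherwise. These mappings are quasi-nonexpansive with $F=\{0\}$, but the iterates from $x_1=2$ converge to $1$.

### 3.2 Strong convergence theorems

Condition (Q) is not needed in this subsection. We call $T$ *semi-compact* if every bounded sequence with $d(u_n,Tu_n)\to0$ has a convergent subsequence. We call $f$ *uniformly convex* if
$$f(\tfrac12x\oplus\tfrac12y)\le\tfrac12f(x)+\tfrac12f(y)-\phi(d(x,y))\qquad(x,y\in\operatorname{dom}f)$$
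for a nondecreasing function $\phi$ that is positive on $(0,\infty)$.

**Theorem 3.6** *Under the hypotheses of Theorem 3.2, $\{x_n\}$ converges strongly to $\bar x\in\Omega$ in each of the following cases:*

(a) *some $T_i$ is semi-compact;*

(b) *the problem is well-posed, in the sense that $d(u_n,\Omega)\to0$ for every bounded sequence in $C$ with $r(u_n)\to0$ and $f(u_n)\to f^*$;*

(c) *$f$ is uniformly convex.*

*Proof* Let $G$ be as in the proof of Theorem 3.2, and put $R=\lim d(z_n,\bar x)$. It suffices to show that $R=0$.

(a) A subsequence of $\{z_n\}_{n\in G}$ converges strongly, and its limit must be $\bar x$.

(b) For $k\in G$, choose $p_k\in\Omega$ with $d(z_k,p_k)\to0$. These points are bounded. By (3.1), $\sup_{n\ge k}d(z_n,p_k)\to0$ as $k\to\infty$ in $G$. Thus $\{z_n\}$ is a Cauchy sequence, and its limit is $\bar x$.

(c) Let $v_n=\frac12z_n\oplus\frac12\bar x$. Along any subsequence of $G$, and for $y\ne\bar x$,
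$$\limsup d(v_n,y)\ge\limsup d(z_n,y)-R/2>R/2=\lim d(v_n,\bar x).$$
So $\{v_n\}_{n\in G}$ Δ-converges to $\bar x$. If $R>0$, Lemma 2.1 gives $f^*\le\liminf_{n\in G}f(v_n)\le f^*-\phi(R/2)$, a contradiction. □

For semialgebraic data, the steps can be chosen without knowing a modulus.

**Corollary 3.7** *Assume* (A1)–(A3) *with $X$ a Euclidean space. Suppose that $C$, the epigraph of $f$ and the graphs of the $T_i$ are semialgebraic. If $\lambda_n=1/n$, then $\{x_n\}$ converges to a minimizer of $f$ over $F$.*

*Proof* By the Tarski–Seidenberg theorem, the function $\sigma_0$ in (2.5) is semialgebraic. A semialgebraic function that tends to $0$ as $t\downarrow0$ is $O(t^\theta)$ for some $\theta\in(0,1]$; see [23, Chapter 2]. As $\sigma_0$ is bounded, $t^\theta$ is a gap modulus. Condition (S) holds since $2/(2-\theta)>1$, and Theorem 3.6(a) applies. □

## 4 Examples and sharpness

We now show by examples that (S) cannot be weakened, for any modulus. A *retraction* is a mapping with $T^2=T$. For retractions, the powers in (1.1) have no effect.

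**Theorem 4.1** *Fix $m\ge1$, weights $0<a\le\alpha_{n,i}\le b<1$, a modulus $\sigma$ and a positive sequence $\{\lambda_n\}$. The following are equivalent.*

(i) *Condition* (S) *holds.*

(ii) *For every problem that satisfies* (A1)–(A3) *and* (Q) *and has gap modulus $\sigma$, and for every $x_1\in C$, the sequence* (1.1) *Δ-converges to a point of $\Omega$.*

(iii) *The conclusion of* (ii) *holds for those of its problems in which $C=[-1,1]\times[0,1]\subset\mathbb R^2$, $f$ is finite on $C$, and the $T_i$ are nonexpansive retractions.*

*Proof* Theorem 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. Assume (iii), and take $x_1=(0,0)$.

Suppose first that $\Lambda=\sum\lambda_n<\infty$. Let all $T_i$ be the identity and let $f(u,s)=u/(2\Lambda)$. Every modulus is a gap modulus of this problem. The iterates converge to $(-1/2,0)$, whereas $\Omega=\{-1\}\times[0,1]$. Hence $\sum\lambda_n=\infty$.

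Suppose next that $\sum\Phi_\sigma(\lambda_n)=\infty$. We obtain a contradiction in three steps.

*Step 1: a problem for each $\varepsilon\in\Sigma$.* Define $\gamma_\varepsilon:[0,\infty)\to[-1,1]$ as follows. Put $\gamma_\varepsilon(0)=0$ and $\gamma_\varepsilon(9^{-k})=\varepsilon_k$ for $k\ge1$. Let $\gamma_\varepsilon$ be affine in $\log s$ on each interval $[9^{-k-1},9^{-k}]$ and constant on $[1/9,\infty)$. Away from the nodes, $|s\gamma_\varepsilon'(s)|\le2/\log9<1$. Put
$$T_\varepsilon(u,s)=(H(u,s),0),\qquad H(u,s)=u+\frac{s^2}{13}\big(\gamma_\varepsilon(s)-u\big).\tag{4.1}$$
The function $H:C\to[-1,1]$ is continuous. On each horizontal strip between nodes it is smooth, with
$$|\nabla H|^2\le\Big(1-\frac{s^2}{13}\Big)^2+\Big(\frac{5s}{13}\Big)^2=1-\frac{s^2-s^4}{169}\le1 .$$
Thus $T_\varepsilon$ is a nonexpansive retraction of $C$ onto $F=[-1,1]\times\{0\}$. Take $T_1=T_\varepsilon$, and let the other mappings be the identity. Then $r(u,s)\ge s$.

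Let $\mathcal A$ be the set of pairs $(M,\beta)\in[0,\infty)^2$ with $\sigma(t)\le Mt+\beta$ for all $t\ge0$. Since $\sigma$ is a modulus, $\sigma(t)=\inf_{\mathcal A}(Mt+\beta)$. Define
$$g_\varepsilon(u,s)=\inf_{(M,\beta)\in\mathcal A}\big\{Ms+\beta\,(2+\gamma_\varepsilon(\beta)u)\big\},\qquad f_\varepsilon=-g_\varepsilon .\tag{4.2}$$
As a supremum of affine functions, $f_\varepsilon$ is convex and lower semi-continuous. On $C$ we have
$$\sigma(s)\le g_\varepsilon(u,s)\le3\sigma(s).\tag{4.3}$$
Hence $f^*=0$, $\Omega=F$, and (2.4) holds with $K=3$.

Write $x_n=(u_n,s_n)$ and $z_n=(v_n,t_n)$ for the iterates of this problem. By (iii), $\{x_n\}$ converges to a point $(\bar u(\varepsilon),0)$ for every $\varepsilon$.

*Step 2: each $x_n$ depends continuously on $\varepsilon$.* If $\varepsilon$ and $\varepsilon'$ agree in their first $k$ places, then $\gamma_\varepsilon=\gamma_{\varepsilon'}$ on $[9^{-k},\infty)$. So both $|f_\varepsilon-f_{\varepsilon'}|$ and $|T_\varepsilon-T_{\varepsilon'}|$ are at most $2\cdot9^{-k}$ on $C$.

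Let $J$ and $J'$ be the two resolvents with parameter $\lambda$. Adding (2.2) for $J$ at $y=J'x$ and for $J'$ at $y=Jx$ gives
$$|Jx-J'x|^2\le2\lambda\sup_C|f_\varepsilon-f_{\varepsilon'}|.$$
All the mappings involved are nonexpansive, so continuity follows by induction on $n$.

*Step 3: if $\varepsilon$ is eventually equal to $e$, then $\bar u(\varepsilon)=e$.* By the symmetry $(u,\varepsilon)\mapsto(-u,-\varepsilon)$, we may assume $e=1$. We drop $\varepsilon$ from the notation.

Choose $\beta_*\in(0,1)$ with $\gamma=1$ on $(0,\beta_*]$, and then $s_*\in(0,\beta_*)$ with $3\sigma(s_*)<\beta_*$. Let $s\le s_*$. Both the infimum (4.2) and $\inf_{\mathcal A}\{Ms+\beta(2+u)\}$ are at most $3\sigma(s)<\beta_*$. Pairs with $\beta>\beta_*$ therefore affect neither infimum, and
$$g(u,s)=\inf_{\mathcal A}\{Ms+\beta(2+u)\}\qquad(0\le s\le s_*).\tag{4.4}$$
The right side is nondecreasing in $u$ and positively homogeneous in $(2+u,s)$.

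The fixed point step reads
$$s_{n+1}=(1-\alpha_{n,1})t_n,\qquad u_{n+1}=v_n+\frac{\alpha_{n,1}t_n^2}{13}\big(\gamma(t_n)-v_n\big).$$
Hence $t_n\to0$ and $v_n\to\bar u$. Suppose that $\bar u<1$. For all large $n$ we have $t_n<s_*$ and $1-v_n\ge(1-\bar u)/2$, and so
$$u_{n+1}-v_n\ge c\,t_n^2,\qquad c=\frac{a(1-\bar u)}{26}>0.\tag{4.5}$$

For the proximal step, (2.2) becomes
$$\lambda_n\big(g(y)-g(z_n)\big)\le\langle z_n-x_n,\,y-z_n\rangle\qquad(y\in C).\tag{4.6}$$
Fix a large $n$. For small $\delta>0$, the points $z_n+\delta(1,0)$ and $z_n+\delta(2+v_n,t_n)$ lie in the part of $C$ where (4.4) holds. Insert them in (4.6). Monotonicity and homogeneity give, respectively,
$$v_n-u_n\ge0,\qquad\lambda_ng(z_n)\le(2+v_n)(v_n-u_n)+t_n(t_n-s_n).$$
Now take $y=(v_n,s)$ in (4.6), with any $s\in[0,1]$. Using (4.3), we find
$$\lambda_n\sigma(s)\le\lambda_ng(z_n)+(t_n-s_n)(s-t_n)\le3(v_n-u_n)+t_ns.\tag{4.7}$$
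In particular, $\lambda_n\sigma(1)\to0$. So for large $n$ and all $s>1$, we have $\lambda_n\sigma(s)\le\lambda_n\sigma(1)s\le s^2$. Together with (4.7) and (4.5), this gives
$$\Phi_\sigma(\lambda_n)\le3(v_n-u_n)+\frac{t_n^2}4\le\max\Big\{3,\frac1{4c}\Big\}(u_{n+1}-u_n)$$
for all large $n$. The right side telescopes, contrary to $\sum\Phi_\sigma(\lambda_n)=\infty$. Hence $\bar u=1$.

By Steps 2 and 3 and Lemma 2.7, $\{u_n\}$ diverges for some $\varepsilon$. This contradicts the convergence noted in Step 1, and (i) follows. □

*Example 4.2* For $\sigma(t)=t$, formula (4.2) gives the linear function $f(u,s)=-s$, and $d(x,F)\le r(x)$. Thus, for $\theta=1$, the condition $\{\lambda_n\}\in\ell^2\setminus\ell^1$ of Corollary 3.4 is necessary for convergence on all the problems of that corollary. This holds for arbitrary positive steps and already for one mapping.

For the other exponents, linear objectives suffice once there are two mappings and the steps are monotone.

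**Theorem 4.3** *Fix $m\ge2$, weights $0<a\le\alpha_{n,i}\le b<1$, an exponent $\theta\in(0,1]$ and a nonincreasing positive sequence $\{\lambda_n\}$. The process* (1.1) *Δ-converges to a point of $\Omega$, for every starting point and every problem satisfying* (A1)–(A3) *and* (3.7) *with $f$ Lipschitz, if and only if*
$$\sum\lambda_n=\infty\quad\text{and}\quad\sum\lambda_n^{2/(2-\theta)}<\infty .$$
*Necessity holds already for linear functions and nonexpansive retractions on compact convex subsets of $\mathbb R^3$.*

*Proof* Sufficiency is Corollary 3.4. Conversely, assume convergence for the linear problems just described. The first example in the proof of Theorem 4.1 shows that $\sum\lambda_n=\infty$.

Let $C=[-1,1]\times[0,1]^2$, $f(u,s,h)=-h$ and $x_1=0$. Let $P$ be the metric projection onto the convex set $D=\{(s,h)\in[0,1]^2:h\le s^\theta\}$. With $T_\varepsilon$ from (4.1), put
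$$T_1(u,s,h)=(T_\varepsilon(u,s),h),\qquad T_2(u,s,h)=(u,P(s,h)),$$
and let the other mappings be the identity. Then $\Omega=F=[-1,1]\times\{(0,0)\}$. At any point of $C$ we have $s\le r$ and $h\le r+(2r)^\theta$. Since $r$ is bounded, (3.7) holds.

Let $(s,h)\in[0,1]^2$ and $(\bar s,\bar h)=P(s,h)$. If $(s,h)\notin D$, then $\bar h=\bar s^{\,\theta}$ and $\bar s>s$, and normality to the curve gives $h-\bar h=\theta^{-1}\bar s^{\,1-\theta}(\bar s-s)$. Thus, in all cases,
$$0\le h-\bar h\le\theta^{-1}\bar s^{\,2-\theta}.\tag{4.8}$$

Write $x_n=(u_n,s_n,h_n)$. The pair $(s_n,h_n)$ does not depend on $\varepsilon$, and it tends to $(0,0)$ by assumption. The first coordinate satisfies
$$u_{n+1}=u_n+\frac{\alpha_{n,1}s_n^2}{13}\big(\gamma_\varepsilon(s_n)-u_n\big),$$
so it depends continuously on $\varepsilon$. If $\sum s_n^2=\infty$, then $u_n\to e$ whenever $\varepsilon$ is eventually equal to $e$, and Lemma 2.7 contradicts convergence. Hence $\sum s_n^2<\infty$.

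The proximal step replaces $h_n$ by $\min\{1,h_n+\lambda_n\}$, and the step with $T_1$ leaves this coordinate unchanged. In the step with $T_2$ we have $s_{n+1}\ge a\bar s$ and $h_{n+1}\ge\bar h$. By (4.8),
$$\min\{1,h_n+\lambda_n\}\le h_{n+1}+c_n,\qquad c_n=\theta^{-1}(s_{n+1}/a)^{2-\theta}.$$
The right side tends to $0$. Therefore $\lambda_n\le h_{n+1}-h_n+c_n$ for large $n$. As $\{\lambda_n\}$ is nonincreasing, there is a constant $A$ with
$$\lambda_n\le\frac1n\sum_{k=1}^n\lambda_k\le\frac An+\frac1n\sum_{k=1}^nc_k .$$
Put $\tau=2/(2-\theta)>1$. Then $\{c_n\}\in\ell^\tau$, and by Hardy's inequality its arithmetic means also belong to $\ell^\tau$. Hence $\{\lambda_n\}\in\ell^\tau$. □

*Remark 4.4* The necessity statements concern classes of problems, and an individual problem may be solved by steps that violate (S). We have not determined whether (Q) can be dropped from Theorem 3.2(3). It is not needed for parts (1) and (2) of that theorem, for the step sizes of [6], or for the results of Section 3.2.
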